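# Learnability with respect to the sections of a distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that examples are generated from $n$ independent attributes. Fixing the attributes outside a set $S$ gives a new distribution, called an $S$-section. Let $l_S$ be the number of examples that a concept class needs with respect to a typical $S$-section, and $l$ the number it needs with respect to the whole distribution. We show that for every concept class these numbers obey the Loomis–Whitney and Shearer inequalities: $l\le\prod_S l_S^{w_S}$ for every fractional cover $w$ of the attributes, up to constant factors in the accuracy and the sample size and an arbitrarily small loss in the exponent. When $w$ weights all sets of one size equally, the last loss is only a polylogarithmic factor. Conversely, these inequalities are the only constraints on the exponents of the sample sizes.

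The constants do not depend on the domain. Hence, for rational $p$, a class which needs $l$ examples after a random restriction leaving a fraction $p$ of the variables free needs $O((l\log l)^{1/p})$ examples with respect to the uniform distribution. The same holds for normal distributions of variances $p$ and $1$. In both cases the exponent $1/p$ is optimal.

## 1. Introduction

Benedek and Itai [2] proved that a concept class is learnable with respect to a known distribution exactly when it has a finite $\varepsilon$-cover for every $\varepsilon$. They also proved that discrete distributions make every class learnable. Since every distribution is a mixture of point masses, learnability does not in general pass from the components of a mixture to the mixture.

Independent attributes, however, decompose a distribution in several ways at once. The uniform distribution on the unit cube is a mixture of distributions on planes in three ways. Suppose a class can be learned from $l$ examples on most planes in each of the three directions, with unrelated covers on different planes. How many examples does it need on the cube? We show that the answer is about $l^{3/2}$. More generally, we determine all the relations among the exponents of the sample sizes of the sections. They are the inequalities which Loomis and Whitney [16], Shearer [6], and Bollobás and Thomason [3] found for the sizes of a set and its projections. (Gromov [10] gave a version for ranks of multilinear forms.)

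The learner always knows the distribution. Thus our question differs from the conjecture of [2] about an unknown member of a set of distributions, which was refuted in [8]. Nor is there a distribution-free counterpart: the subsets of the diagonal of the cube have Vapnik–Chervonenkis dimension one on every axis-parallel plane, and infinite dimension on the cube.

The closest earlier work concerns uniform estimation in product spaces. Cai and Daskalakis [5], Livni and Mansour [15], Coregliano and Malliaris [7], and Holzman, Moran and Shlimovich [12] control a class through its Vapnik–Chervonenkis dimension along single coordinates, treating one coordinate at a time. They allow the distribution to be unknown, which we do not. In our terms they use the partition of the attributes into singletons, with a distribution-free hypothesis on every line. We assume only learnability for the given distribution on most sections, and we allow the sets of free attributes to overlap. The overlap is what produces the fractional exponents. In the example above, a partition of the attributes gives only $l^2$.

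Section 2 contains the definitions. Section 3 relates the sample size to packings of small balls. In Section 4 we prove the inequality for an information-theoretic substitute for the sample size, and in Section 5 we deduce the main theorem. Section 6 shows that there are no other relations. Section 7 treats random restrictions, biased product distributions and normal distributions. Throughout we count examples and ignore computation.

## 2. Sections of a distribution

All spaces are standard Borel, and all concepts and maps are measurable. We write $\ln$ for the natural logarithm and $\log$ for the binary one. Fix a concept class $C$ over $X$. For a distribution $D$, put $d(c,c')=\Pr_D(c\oplus c')$. Two sets are *$\varepsilon$-close* if their distance is less than $\varepsilon$, and *$\varepsilon$-far* otherwise.

For $0<\varepsilon<1$, let $l(D,\varepsilon)$ be the least $l\ge1$ for which some function of $l$ labeled examples returns, for every target in $C$, an $\varepsilon$-close set with probability at least $2/3$. If there is no such $l$, put $l(D,\varepsilon)=\infty$. We use two facts from [2, Lemmas 4.5 and 4.8, Theorem 4.9].

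(A) If $C$ contains $m$ pairwise $2\varepsilon$-far concepts, then $l(D,\varepsilon)\ge\log(2m/3)$.

(B) $C$ fails to be learnable with respect to $D$ if and only if, for some $\varepsilon>0$, it contains infinitely many pairwise $\varepsilon$-far concepts.

In particular, $C$ is learnable if and only if $l(D,\varepsilon)$ is finite for all $\varepsilon$.

Let $x$ have distribution $D$, and let $y$ be another random variable. Write $D_y$ for the conditional distribution of $x$ given $y$, and $d_y$ for the corresponding distance.

**Definition** (*Conditional sample size*). $l(\varepsilon\mid y)$ is the least $l$ such that $l(D_y,\varepsilon)\le l$ for all $y$ in a set of probability at least $1-\varepsilon$.

From now on $x=\varphi(\omega_1,\dots,\omega_n)$, where the *attributes* $\omega_i$ are independent. The basic case is a product distribution, with $\varphi$ the identity. Put $[n]=\{1,\dots,n\}$ and $\omega_S=(\omega_i)_{i\in S}$.

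**Definition** (*Section*). An *$S$-section* of $D$ is the distribution of $x$ when $\omega_{[n]\setminus S}$ is held fixed. We put $l_S(\varepsilon)=l(\varepsilon\mid\omega_{[n]\setminus S})$.

For Section 7 we allow slightly more. The map $\varphi$ may also depend on a further independent variable $\omega_0$, provided that $x$ is independent of $\omega_0$. We say that $y$ *leaves $S$ free* if $y$ is a function of $\omega_0$ and $\omega_{[n]\setminus S}$. When we speak of sections, $\omega_0$ is constant.

**Definition** (*Fractional cover*). A *fractional cover* of a finite set $T$ assigns weights $w_S\ge0$ to the nonempty sets $S\subseteq T$ so that $\sum_{S\ni i}w_S\ge1$ for each $i\in T$. Its total weight is $|w|$. The *$k$-uniform* cover of $[n]$ gives weight $1/\binom{n-1}{k-1}$ to each set of size $k$, so that $|w|=n/k$.

Products over $S$ involve only the sets of positive weight.

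## 3. Sample size and local packings

The upper and lower bounds of [2] differ by a factor $1/\varepsilon$. To avoid this loss we use local versions of both. The first is a weighted form of the counting argument behind (A).

**Lemma 3.1.** *Let $l\ge l(D,\eta)$ be an integer, $B\subseteq C$ a finite set of pairwise $2\eta$-far concepts, $c_0\in B$, and $0<r\le1$. If $\lambda=6l\ln(5l/r)$, then*
$$\sum_{b\in B}\exp(-\lambda\, d(b,c_0))\le1+r .$$

**Proof.** Take a function that learns with accuracy $\eta$ from $l$ examples, and run it for all the targets in $B$ on the same random points. No set is $\eta$-close to two members of $B$. Hence the targets on which it succeeds label these points differently.

For $b\ne c_0$, put $d_b=d(b,c_0)$, and let $k_b$ be the number of examples in $b\oplus c_0$. Its expectation is $ld_b$. With probability at least $1/3$ the function succeeds on both $b$ and $c_0$, and then $k_b\ge1$. Thus $ld_b\ge1/3$.

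By Markov's inequality, with probability at least $1/2$ the function succeeds on $b$ and $k_b\le6ld_b$. For any fixed points, the sum of $l^{-k_b}$ over the successful $b$ is at most $\sum_k\binom lk l^{-k}\le e$. Taking expectations gives
$$\sum_{b\ne c_0}l^{-6ld_b}\le2e .$$
Finally, $e^{-\lambda d_b}=l^{-6ld_b}(r/5)^{6ld_b}\le l^{-6ld_b}r^2/25$, and $2er^2/25\le r$. □

The second is the familiar bound by local entropy (Le Cam [14]; for concepts, Bshouty, Li and Long [4]). We prove the form that we need. As in [2], each label may be wrong independently with probability $\zeta<1/2$.

**Lemma 3.2.** *Let $\Lambda\ge1$. Suppose that for every $r\in[\varepsilon/16,1]$, every finite set of pairwise $(r/2)$-far concepts, all within distance $r$ of one concept, has at most $e^{\Lambda r}$ members. Then $C$ has a finite $(\varepsilon/8)$-cover whose member agreeing best with*
$$m\ge16\Lambda\,\frac{2+\log(1/\delta)}{(1-2\zeta)^2}$$
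*examples is $\varepsilon$-close to the target with probability at least $1-\delta$. In particular, $l(D,\varepsilon)\le59\Lambda$.*

**Proof.** Let $B$ be a set of pairwise $(\varepsilon/8)$-far concepts, and $N(r)$ the largest number of its members within distance $r$ of one concept. For $r<\varepsilon/16$ we have $N(r)\le1$. For $\varepsilon/16\le r\le1$, choosing a maximal pairwise $(r/2)$-far subset of these members shows that $N(r)\le e^{\Lambda r}N(r/2)$. Thus $N(r)\le e^{2\Lambda r}$ for $r\le1$. In particular $|B|\le e^{2\Lambda}$, so we may take $B$ maximal, and then it is an $(\varepsilon/8)$-cover.

Let $b_1\in B$ be $(\varepsilon/8)$-close to the target $c$. List $B$ as $b_1,b_2,\dots$ in order of increasing $\rho_j=d(b_j,b_1)$. Then $\rho_j\ge(\ln j)/(2\Lambda)$.

Suppose $b_j$ is $\varepsilon$-far from $c$, so that $j\ge2$ and $\rho_j\ge4d(c,b_1)$. Let $p$ be the probability that an example agrees with $b_1$ but not with $b_j$, and $q$ the probability of the reverse. Then $p+q=\rho_j$ and
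$$p-q=(1-2\zeta)\bigl(d(c,b_j)-d(c,b_1)\bigr)\ge(1-2\zeta)\rho_j/2 .$$
By Chernoff's bound, the probability that $b_j$ agrees with at least as many examples as $b_1$ is at most
$$\bigl(1-(\sqrt p-\sqrt q)^2\bigr)^m\le\exp\Bigl(-\frac{m(p-q)^2}{2(p+q)}\Bigr)\le\exp\Bigl(-\frac{m(1-2\zeta)^2\rho_j}{8}\Bigr)\le\frac{\delta}{j^2}.$$
Now sum over $j\ge2$. □

## 4. Messages

In this section the target is random, and the teacher may send any message about it. She is charged for the information sent and for the learner's error, as in rate–distortion theory. Information is measured in nats. See [17] for the chain rule, data processing, and the inequalities of Fano and of Donsker and Varadhan.

A *problem* on a finite set $T$ consists of:

- a finitely valued random variable $\theta$ (the target) and a random variable $Z$ (what the learner already knows);
- independent attributes $\omega_i$, $i\in T$, with $\omega_T$ independent of $(\theta,Z)$;
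- a label $\chi=\chi(\theta,Z,\omega_T)\in\{0,1\}$.

For $S\subseteq T$, an *$S$-message* is a random variable $V$, generated from $(\theta,Z,\omega_{T\setminus S})$ and fresh randomness, together with a guess $g(Z,V,\omega_T)$ of the label. Equivalently, $\omega_S$ is independent of $(\theta,Z,\omega_{T\setminus S},V)$. Thus the teacher knows the section on which the learner will be tested, but not the point. For $L>0$ define
$$\Phi_S(L\mid Z)=\inf\Bigl\{\Pr(g\ne\chi)+\frac1L\,I(\theta;V\mid Z,\omega_{T\setminus S})\Bigr\},$$
where the infimum is over all $S$-messages. The parameter $L$ plays the part of a sample size.

For $T'\subseteq T$, adjoining $\omega_{T\setminus T'}$ to $Z$ gives a problem on $T'$ with the same $\Phi_S$ for all $S\subseteq T'$. So any statement proved for $T$ applies also to its subsets.

A random variable $W$ is *advice* if $\omega_T$ is independent of $(\theta,Z,W)$. Adjoining advice to $Z$ gives another problem on $T$.

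**Lemma 4.1.**

(i) *$\Phi_S(L\mid Z)$ is nonincreasing in $L$ and nondecreasing in $S$.*

(ii) *If $W$ is advice, then $\Phi_S(L\mid Z,W)\le\Phi_S(L\mid Z)$.*

(iii) *If $W$ is advice, then $\Phi_T(L\mid Z)\le\Phi_T(L\mid Z,W)+I(\theta;W\mid Z)/L$.*

(iv) *$\Phi_T(L\mid Z)\le2\Phi_\emptyset(1\mid Z)$ for every $L$.*

**Proof.** (i) The first claim is clear. If $S'\subseteq S$, an $S$-message is also an $S'$-message. Conditioning on the independent variable $\omega_{S\setminus S'}$ does not change its information.

(ii) Generate the message as before, ignoring $W$. With $Y=(Z,\omega_{T\setminus S})$ we have $I(\theta;V\mid Y,W)\le I(\theta,W;V\mid Y)=I(\theta;V\mid Y)$.

(iii) Include $W$ in the message and use the chain rule.

(iv) Take an $\emptyset$-message $V$ with error $p$ and information $I=I(\theta;V\mid Z,\omega_T)$. Draw $\tilde V$ afresh from the conditional distribution of $V$ given $(Z,\omega_T)$, and let $q$ be the error of $g(Z,\tilde V,\omega_T)$. The divergence of the distribution of $(\theta,Z,\omega_T,V)$ from that of $(\theta,Z,\omega_T,\tilde V)$ is $I$. The Donsker–Varadhan inequality, applied to minus the indicator of an error, gives
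$$I\ge-p-\ln\bigl(1-(1-e^{-1})q\bigr)\ge-p+q/2 .$$
The most likely value of $\chi$ given $(Z,\omega_T)$ therefore has error at most $q\le2(p+I)$. This guess needs no message. □

The next lemma is the main step. It says that describing $\mu$ parallel sections divides by $\mu$ the cost of a further slice of any transversal section. Using the chain rule to find an observation which adds little information is a known device [11, 18]. Here it is applied to the transversal message $U$ instead of to the target. A resampling step then discards everything the observation says about the target beyond $U$.

**Lemma 4.2.** *Let $i\in T$, $\mu>0$ and $\Phi_{T\setminus i}(L\mid Z)<\alpha$. Then there is advice $W$ with $I(\theta;W\mid Z)\le\mu L\alpha$ such that, for every $S\subseteq T$ containing $i$ and every $L'>0$,*
$$\Phi_{S\setminus i}(L'/\mu\mid Z,W)\le\alpha+2\Phi_S(L'\mid Z).$$

**Proof.** Take a $(T\setminus i)$-message $(V,g)$ with error less than $\alpha$ and $I(\theta;V\mid Z,\omega_i)<L\alpha$. Put $m=\lfloor\mu\rfloor+1$. Given $(\theta,Z)$, draw independent copies $W_1,\dots,W_m$ of the pair $(\omega_i,V)$, independently of $\omega_T$. Let $W=(W_1,\dots,W_{m-1})$. By conditional independence,
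$$I(\theta;W\mid Z)\le(m-1)\,I(\theta;\omega_i,V\mid Z)=(m-1)\,I(\theta;V\mid Z,\omega_i)\le\mu L\alpha .$$

Put $Y=(Z,\omega_{T\setminus S})$. Let $(U,u)$ be any $S$-message, with error $\beta$ and information $R=I(\theta;U\mid Y)$. Generate $U$, $V$ and the $W_j$ with separate randomness. Since $i\in S$, the variables
$$U,\quad W_1,\dots,W_m,\quad(\omega_i,V)$$
are independent given $(\theta,Y)$, and the last $m+1$ have the same conditional distribution. Hence
$$\sum_{j=1}^mI(U;W_j\mid Y,W_{<j})=I(U;W_1,\dots,W_m\mid Y)\le R .$$
Choose $j$ whose term is at most $R/m$. In that term we may replace $W_j$ by $(\omega_i,V)$. With $Y'=(Y,W_{<j},\omega_i)$, it follows that
$$I(U;V\mid Y')\le R/m .$$

Now draw $V'$ afresh from the conditional distribution of $V$ given $(U,Y')$. Then $(U,Y',V')$ is distributed as $(U,Y',V)$, and $V'$ is independent of $\theta$ given $(U,Y')$. Therefore
$$I(\theta;V'\mid Y')\le I(U;V'\mid Y')\le R/m\le R/\mu .$$

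The attributes $\omega_{S\setminus i}$ are independent of $(\theta,U,Y',V,V')$. So $(V',g)$ is an $(S\setminus i)$-message when the learner knows $(Z,W_{<j})$, and
$$\Pr\bigl(g(Z,V',\omega_T)\ne u(Z,U,\omega_T)\bigr)=\Pr\bigl(g(Z,V,\omega_T)\ne u(Z,U,\omega_T)\bigr)\le\alpha+\beta .$$
Its error is therefore at most $\alpha+2\beta$, and
$$\Phi_{S\setminus i}(L'/\mu\mid Z,W_{<j})\le\alpha+2\beta+R/L'\le\alpha+2(\beta+R/L') .$$
By Lemma 4.1(ii) the same bound holds with $W$ in place of $W_{<j}$. Take the infimum over $(U,u)$. □

For uniform covers this gives the inequality with no loss in $L$.

**Lemma 4.3.** *For each $n$ there is a constant $K\ge1$ with the following property. If $1\le k\le n$ and a problem on $[n]$ satisfies $\Phi_S(L_S\mid Z)<\eta$ for all $S$ of size $k$, then, for the $k$-uniform cover $w$,*
$$\Phi_{[n]}\Bigl(\prod_SL_S^{w_S}\Bigm|Z\Bigr)<K\eta .$$

**Proof.** First let $T=[t]$ with $t\ge2$, and suppose that $\Phi_{T\setminus i}(L_i\mid Z)<\eta$ for all $i$. Put $L=(L_1\cdots L_t)^{1/(t-1)}$. We claim that
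$$\Phi_T(L\mid Z)<2^{t+2}\eta.\tag{1}$$

Let $\mu_i=L/L_i$, so that $\mu_1\cdots\mu_{t-1}=L_t$. Put $Z_0=Z$. For $i=1,\dots,t-1$, apply Lemma 4.2 to $Z_{i-1}$ and attribute $i$, with $L_i$, $\mu_i$ and $\alpha=\eta$. Its hypothesis holds by Lemma 4.1(ii). Obtain $Z_i$ by adjoining the advice, whose information is at most $L\eta$. By induction on $i$,
$$\Phi_{\{i+1,\dots,t-1\}}\Bigl(\frac{L_t}{\mu_1\cdots\mu_i}\Bigm|Z_i\Bigr)\le(2^{i+1}-1)\eta .$$
For $i=t-1$ the left side is $\Phi_\emptyset(1\mid Z_{t-1})$. Parts (iv) and (iii) of Lemma 4.1 now give $\Phi_T(L\mid Z)\le2(2^t-1)\eta+(t-1)\eta$, proving (1).

For $T\subseteq[n]$ of size $t\ge k$, define
$$L_T=\prod_{S\subseteq T,\ |S|=k}L_S^{1/\binom{t-1}{k-1}} .$$
If $t>k$, then $L_T^{\,t-1}=\prod_{i\in T}L_{T\setminus i}$, because $(t-k)\binom{t-1}{k-1}=(t-1)\binom{t-2}{k-1}$. The lemma follows from (1) by induction on $|T|$. □

For a general cover we give advice in rounds. Each round makes the sections cheaper, so that the next round can afford more of them.

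**Lemma 4.4.** *For all integers $t\ge0$ and $J\ge1$ there is a constant $K=K(t,J)\ge1$ with the following property. Consider a problem on a set $T$ of size $t$, a number $M\ge1$, and a finite list of sets $S_k\subseteq T$, possibly empty or repeated, with weights $w_k>0$. Suppose that $\sum_kw_k\ge1$, that $\sum_{k:\,i\in S_k}w_k\ge1$ for each $i\in T$, and that*
$$1\le L_k\le M^J,\qquad\Phi_{S_k}(L_k\mid Z)<\eta\qquad\text{for all }k.$$
*Then $\Phi_T(M^t\Pi\mid Z)<K\eta$, where $\Pi=\prod_kL_k^{w_k}$.*

**Proof.** We use induction on $t$.

*Basis.* If $t=0$, every $S_k$ is empty and $\min_kL_k\le\Pi$. So $K=1$ will do.

*Induction step.* Fix $i\in T$, and put $K'=K(t-1,J)$ and $\eta_a=(3K')^a\eta$. Let $L_k^{(a)}$ equal $L_k/M^a$ if $i\in S_k$, and $L_k$ otherwise. Starting from $Z_0=Z$, we adjoin advice to obtain $Z_1,Z_2,\dots$ such that
$$\Phi_{S_k\setminus i}\bigl(L_k^{(a)}\mid Z_a\bigr)<\eta_a\qquad\text{for all }k.\tag{2}$$
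For $a=0$ this follows from Lemma 4.1(i). We stop at the first $a$ for which some $L_k^{(a)}\le1$. Since some $S_k$ contains $i$, this happens with $a\le J$.

Suppose that (2) holds and we have not stopped. The induction hypothesis applies to the sets $S_k\setminus i$ in $T\setminus i$. The sets containing $i$ have total weight at least one, so $\prod_k(L_k^{(a)})^{w_k}\le\Pi/M^a$. Hence
$$\Phi_{T\setminus i}\bigl(M^{t-1-a}\Pi\mid Z_a\bigr)<K'\eta_a .$$
Apply Lemma 4.2 with $\mu=M^{a+1}$ and $\alpha=K'\eta_a$, and put $Z_{a+1}=(Z_a,W)$. Then
$$I(\theta;W\mid Z_a)\le M^t\Pi\,K'\eta_a.\tag{3}$$
If $i\in S_k$, Lemmas 4.2 and 4.1(ii) give
$$\Phi_{S_k\setminus i}\bigl(L_k/M^{a+1}\mid Z_{a+1}\bigr)\le K'\eta_a+2\Phi_{S_k}(L_k\mid Z_a)<K'\eta_a+2\eta\le\eta_{a+1}.$$
If $i\notin S_k$, then (2) persists by Lemma 4.1(ii). This completes the round.

When we stop, (2) and Lemma 4.1(i) give $\Phi_\emptyset(1\mid Z_a)<\eta_a$. By (3) and parts (iv) and (iii) of Lemma 4.1,
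$$\Phi_T(M^t\Pi\mid Z)<2\eta_a+\sum_{b<a}K'\eta_b\le3\eta_a .$$
Thus $K=3(3K')^J$ will do. □

## 5. The inequality for sample sizes

Let $F\subseteq C$ be a finite nonempty set of concepts within distance $r$ of a concept $c_0$, where $0<r\le1$. The *problem of $F$* is the problem on $[n]$ in which $\theta$ is uniform on $F$ and independent of $\omega_0,\dots,\omega_n$, the learner knows $Z=\omega_0$, and $\chi$ indicates whether $x\in\theta$.

**Lemma 5.1.** *Suppose $y$ leaves $S$ free, $l=l(\eta\mid y)$ is finite, and $\lambda=6l\ln(5l/r)$. Then the problem of $F$ satisfies $\Phi_S(L\mid Z)\le3\eta+3\lambda r/L$ for all $L>0$.*

**Proof.** Let $G$ be a set of values of $y$, of probability at least $1-\eta$, on which $l(D_y,\eta)\le l$. For $y\in G$, let $B_y$ be a maximal subset of $F\cup\{c_0\}$ which contains $c_0$ and is pairwise $2\eta$-far in $d_y$. We choose it greedily in a fixed order, so it depends measurably on $y$. For $y\notin G$, let $B_y=\{c_0\}$.

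The message $U$ is the first member of $B_y$ nearest to $\theta$ in $d_y$, and the guess indicates whether $x\in U$. This is an $S$-message, and its error is $\mathbb E\,d_y(U,\theta)\le2\eta+\eta$.

For every $y$ we have $\sum_{b\in B_y}\exp(-\lambda d_y(b,c_0))\le1+r$. This is Lemma 3.1 for $y\in G$, and is trivial otherwise. Also $d_y(U,c_0)\le2d_y(\theta,c_0)$, because $c_0\in B_y$. Entropy is at most cross-entropy, so
$$I(\theta;U\mid Z,\omega_{[n]\setminus S})\le H(U\mid y)\le\lambda\,\mathbb E\,d_y(U,c_0)+\ln(1+r)\le2\lambda r+r\le3\lambda r .\qquad□$$

**Lemma 5.2.** *If the members of $F$ are pairwise $(r/2)$-far and $\Phi_{[n]}(L\mid Z)<r/40$, then $\ln|F|\le Lr$.*

**Proof.** Assume $|F|\ge2$. Take an $[n]$-message $(V,g)$ with error less than $r/40$ and information $I<Lr/40$. Regard the concepts and the guess as functions of $\omega_{[n]}$. For almost every $\omega_0$ the point $x$ still has distribution $D$, so the members of $F$ remain pairwise $(r/2)$-far.

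By Markov's inequality, the guess is $(r/4)$-close to $\theta$ with probability at least $9/10$. In that case it identifies $\theta$. Let $h$ be the binary entropy function, so that $h(1/10)<\frac12\ln2$. Since $\theta$ is independent of $\omega_0$, Fano's inequality gives
$$I\ge\tfrac9{10}\ln|F|-h(\tfrac1{10})\ge\tfrac25\ln|F| .\qquad□$$

We can now prove the main theorem.

**Theorem 5.3.** *Let $w$ be a fractional cover of $[n]$ and $\gamma>0$. There is a constant $\kappa$, depending only on $n$, $w$ and $\gamma$, such that for every concept class, every distribution $D$ generated from $n$ independent attributes, and every $0<\varepsilon<1$,*
$$l(D,\varepsilon)\le\kappa P^{1+\gamma},\qquad\text{where }P=\prod_Sl_S(\varepsilon/\kappa)^{w_S}.$$
*If $w$ is the $k$-uniform cover, then, with $\kappa$ depending only on $n$,*
$$l(D,\varepsilon)\le\kappa P(\ln2P)^{n/k}.$$
*Both bounds remain true when each $l_S(\cdot)$ is replaced by $l(\cdot\mid y_S)$, where $y_S$ is any variable that leaves $S$ free.*

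**Proof.** We prove the last form. Let $w_{\min}$ be the least positive weight, and put
$$J=\Bigl\lceil\frac{2n}{\gamma w_{\min}}\Bigr\rceil,\qquad K=K(n,J),\qquad\kappa_0=2100K .$$
Let $m_S=l(\varepsilon/\kappa_0\mid y_S)$ and $P_0=\prod_Sm_S^{w_S}$. We may assume that $P_0$ is finite. Constants in $O(\cdot)$ depend only on $n$, $w$ and $\gamma$.

We check the hypothesis of Lemma 3.2. Let $\varepsilon/16\le r\le1$, and let $F$ be a finite set of at least two pairwise $(r/2)$-far concepts within distance $r$ of one concept. Put
$$L_S=6\kappa_0m_S\ln(5m_S/r),\qquad\Pi=\prod_SL_S^{w_S}.$$
By Lemma 5.1,
$$\Phi_S(L_S\mid Z)\le\frac{3\varepsilon+3r}{\kappa_0}\le\frac{51r}{\kappa_0}<\frac r{40K}.$$
Take $M=(\max_SL_S)^{1/J}$. Since $\max_SL_S\le\Pi^{1/w_{\min}}$, we have $M^n\le\Pi^{\gamma/2}$. Lemmas 4.4 and 5.2 therefore give
$$\ln|F|\le r\,\Pi^{1+\gamma/2}.\tag{4}$$

It remains to remove $r$ from $\Pi$. Put $z=2P_0/r\ge2$. Since $m_S\le P_0^{1/w_{\min}}$, we have $\Pi=O(P_0(\ln z)^{|w|})$. As $|F|\ge2$, inequality (4) implies
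$$z=O\bigl(P_0^{2+\gamma/2}(\ln z)^{|w|(1+\gamma/2)}\bigr)=O\bigl(P_0^{2+\gamma/2}\sqrt z\bigr).$$
Hence $\ln z=O(\ln2P_0)$. By (4), Lemma 3.2 applies with
$$\Lambda=O\Bigl(\bigl(P_0(\ln2P_0)^{|w|}\bigr)^{1+\gamma/2}\Bigr).\tag{5}$$
Thus $l(D,\varepsilon)=O(P_0^{1+\gamma})$. Choose $\kappa\ge\kappa_0$ larger than the implied constant. Then $P_0\le P$, and the first bound follows.

For the $k$-uniform cover, take $K$ from Lemma 4.3 and use that lemma in place of Lemma 4.4. Then (4) and (5) hold with $\gamma=0$, and $|w|=n/k$. □

**Corollary 5.4.** *Let a family of sets $S$ have union $[n]$. If, for each $S$ in the family, $C$ is learnable with respect to almost every $S$-section, then $C$ is learnable with respect to $D$.*

**Proof.** By (B) it suffices to treat countable classes. Fix $\eta$ and $S$. The largest number of concepts which are pairwise $(\eta/32)$-far on an $S$-section is then a measurable function of the section. It is finite almost everywhere, and hence bounded outside a set of probability at most $\eta$. By Lemma 3.2, $l_S(\eta)$ is finite. Apply Theorem 5.3 with weight one on each set of the family. □

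**Notes.** (1) The learner in Theorem 5.3 returns the best-agreeing member of a finite cover, as in [2]. By Lemma 3.2, multiplying the bound by $(2+\log(1/\delta))/(1-2\zeta)^2$ gives confidence $\delta$ in the presence of label errors of rate $\zeta$.

(2) Independence cannot be dropped. If $x$ is uniform on the diagonal of the square, fixing either coordinate leaves a point mass. Yet the class of all Borel sets is not learnable with respect to this distribution.

(3) Some loss of accuracy is necessary. On the unit square with the uniform distribution, take the sets $\{x_1\in A\text{ or }x_2\in B\}$, where $A$ and $B$ have measure less than $\eta\le1/20$. On an axis-parallel line each concept is either the whole line or $\eta$-close to the empty set. So one example suffices for accuracy $\eta$. On the other hand, independent choices of $A$ and of $B$ give infinitely many pairwise $3\eta$-far concepts, so $l(D,3\eta/2)=\infty$.

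## 6. The possible sample sizes

We use the following consequence of (A).

(C) Suppose that, up to null sets, $C$ contains all unions of $m$ disjoint cells of probability $1/m$. Then $l(D,\varepsilon)\ge m/16$ for $\varepsilon\le1/8$.

Indeed, by Hoeffding's inequality at most a fraction $e^{-m/8}$ of the unions are $(1/4)$-close to a given one. So at least $e^{m/8}$ of them are pairwise $(1/4)$-far, and (A) gives $2l\ge l+1\ge m/8$.

The next construction uses boxes obtained from linear programming duality, as in the extremal examples for Shearer's inequality [1, 9].

**Theorem 6.1.** *Let numbers $L_S\ge1$ be given for the nonempty sets $S\subseteq[n]$. Suppose that $L_T\le\prod_SL_S^{w_S}$ for every nonempty $T$ and every fractional cover $w$ of $T$. Then there is a concept class over $[0,1)^n$ such that, for every nonempty $S$, every $S$-section $D'$ of the uniform distribution, and every $\varepsilon\le1/8$,*
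$$2^{-n-4}L_S\le l(D',\varepsilon)\le\lceil(L_S+n+2)/\varepsilon\rceil .$$

**Proof.** Fix $T$. The minimum of $\sum_Sw_S\ln L_S$ over the fractional covers of $T$ is $\ln L_T$. By duality there are $z_i\ge0$, $i\in T$, with
$$\sum_{i\in T}z_i=\ln L_T,\qquad\sum_{i\in S}z_i\le\ln L_S\quad(\emptyset\ne S\subseteq T).$$
Divide $[0,1)^T$ into equal boxes by cutting side $i$ into $\lfloor e^{z_i}\rfloor$ parts. There are at least $2^{-n}L_T$ boxes. Let $C_T$ consist of the sets $E\times\{v\}$, where $E$ is a union of boxes and $v\in[0,1)^{[n]\setminus T}$. Put $C=\bigcup_TC_T$.

Consider an $S$-section. The lower bound follows by applying (C) to $C_S$.

If $S\not\subseteq T$, every member of $C_T$ is null on the section. If $S\subseteq T$, the members of $C_T$ meet the section in unions of cells from one partition with at most $L_S$ cells. So, up to null sets, there are at most $2^{n+L_S}$ concepts. Fix a representative of each, and return one consistent with the sample. The representative of the target is almost surely consistent. The probability that some $\varepsilon$-far representative is consistent with $l$ examples is at most $2^{n+L_S}e^{-\varepsilon l}$, which is less than $1/3$ for the stated $l$. □

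Let $a$ be a nonnegative function on the nonempty subsets of $[n]$. Call $a$ a *profile* if there are pairs $(C_N,D_N)$, each with $n$ independent attributes, such that
$$l_S(\varepsilon)=N^{a(S)+o(1)}\qquad(N\to\infty)$$
for every nonempty $S$ and every fixed $\varepsilon\le1/8$.

**Theorem 6.2.** *The function $a$ is a profile if and only if $a(T)\le\sum_Sw_S\,a(S)$ for every nonempty $T\subseteq[n]$ and every fractional cover $w$ of $T$.*

**Proof.** Sufficiency is Theorem 6.1 with $L_S=N^{a(S)}$.

For necessity, fix $T$, $w$, $\gamma$ and $\varepsilon$, and take $\kappa$ from Theorem 5.3. Put $\eta=\varepsilon/\kappa$ and $\eta'=2^{-n}\varepsilon\eta$. For each nonempty $S\subseteq T$, the $S$-sections outside an exceptional set of probability at most $\eta'$ can be learned with accuracy $\eta'$ from $l_S(\eta')$ examples.

By Markov's inequality, in all but a fraction $\varepsilon$ of the $T$-sections, each of these exceptional sets has conditional probability at most $\eta$. Applying Theorem 5.3 to each such $T$-section gives
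$$l_T(\varepsilon)\le\kappa\Bigl(\prod_Sl_S(\eta')^{w_S}\Bigr)^{1+\gamma}.$$
Let $N\to\infty$ and then $\gamma\to0$. □

## 7. Random restrictions and normal distributions

The attributes need not be the coordinates of $X$. We consider two families of mixtures, in any dimension $N$, with a parameter $0<p<1$.

(a) $D$ is uniform on $\{-1,1\}^N$. The numbers $y_1,\dots,y_N$ are drawn independently from a distribution $\pi$ on $[-1,1]$ with mean zero and $\int|t|\,d\pi\le1-p$. The component $D_y$ is the product distribution with means $y_1,\dots,y_N$. This includes the *random restriction* which leaves each variable free with probability $p$ and otherwise fixes it at random. It also includes the randomly perturbed uniform distributions used in smoothed analysis [13].

(b) $D$ is the standard normal distribution on $\mathbb R^N$. The component $D_y$ is normal with mean $y$ and covariance $pI$, where $y$ is normal with mean zero and covariance $(1-p)I$.

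**Theorem 7.1.** *For every rational $p\in(0,1)$ there is a constant $\kappa$ such that, in cases (a) and (b), for every $N$, every concept class and every $0<\varepsilon<1$,*
$$l(D,\varepsilon)\le\kappa\,(l\ln2l)^{1/p},\qquad\text{where }l=l(\varepsilon/\kappa\mid y).$$
*For random restrictions and for normal distributions, the exponent $1/p$ cannot be reduced.*

**Proof.** Write $p=k/n$. For each $S\subseteq[n]$ of size $k$ we construct a variable $y_S$ that leaves $S$ free, such that $(x,y_S)$ is distributed as $(x,y)$. The bound then follows from Theorem 5.3 for the $k$-uniform cover, with $P=l^{n/k}$.

In case (b), let the $\omega_i$ be normal with mean zero and covariance $I/n$. Put $x=\sum_i\omega_i$ and $y_S=\sum_{i\notin S}\omega_i$.

In case (a), the distribution of $y_j$ given $x_j=s$ is $(1+st)\pi(dt)$. For both signs $s$ this dominates $(1-|t|)\pi(dt)$, a measure of mass at least $p$. So we can write
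$$(1+st)\pi(dt)=p\,\nu(dt)+(1-p)\,\nu_s(dt)$$
with probability measures $\nu$, $\nu_1$ and $\nu_{-1}$.

Let $\omega_1,\dots,\omega_n$ be uniform on $\{-1,1\}^N$. Let $\omega_0$ consist of independent uniform indices $i(1),\dots,i(N)\in[n]$ and independent auxiliary randomness. Take $x_j$ to be coordinate $j$ of $\omega_{i(j)}$. Then $x$ is uniform and independent of $\omega_0$. Using the auxiliary randomness, draw coordinate $j$ of $y_S$ from $\nu$ if $i(j)\in S$, and from $\nu_{x_j}$ otherwise. This $y_S$ has the required properties.

We turn to optimality. For random restrictions, take all subsets of the cube. By (C), $l(D,1/8)\ge2^N/16$. A typical restriction leaves $pN+o(N)$ variables free, so $l(\eta\mid y)\le2^{pN+o(N)}$ for every fixed $\eta$.

For normal distributions, let $Q(x)$ be the index of the largest coordinate of $x$. Take all unions of the $N$ cells $\{Q=j\}$. By (C), $l(D,1/8)\ge N/16$.

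Fix $0<\tau<1$ and put $s=\sqrt{2\ln N}$. With probability $1-o(1)$ we have $x_{Q(x)}\ge(1-\tau/2)s$. The vector $y-(1-p)x$ is independent of $x$, and its coordinates have mean zero and variance at most one. Hence, with probability $1-o(1)$, the index $Q(x)$ lies in
$$E_y=\{j:\ y_j\ge(1-p)(1-\tau)s\}.$$
The expected size of $E_y$ is at most $N^{1-(1-p)(1-\tau)^2}\le N^{p+2\tau}$. So for all but a fraction $o(1)$ of the values of $y$, at most $N^{p+3\tau}$ cells carry $D_y$-probability $1-o(1)$.

After $l$ examples, the unseen cells among these have expected total probability at most $N^{p+3\tau}/l$. Copying the observed label on each seen cell therefore achieves any fixed accuracy $\eta$ with $O(N^{p+3\tau}/\eta)$ examples. Since $\tau$ is arbitrary, $l(\eta\mid y)\le N^{p+o(1)}$. □

## 8. Conclusions

Holding independent attributes fixed can make a concept class easier to learn. We have shown that the possible savings, measured by their exponents, are exactly those allowed by the fractional cover inequalities. No assumption on the class is needed, and the bounds do not depend on the size or dimension of the domain.

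**Open problem.** For uniform covers the inequality holds up to a polylogarithmic factor. For general covers our proof loses a factor $P^\gamma$, because the error is multiplied in each round of Lemma 4.4. We do not know whether a polylogarithmic factor suffices for every cover when the accuracy may change only by a constant factor. We also do not know the best exponent in case (a) of Section 7 for a general distribution $\pi$ of biases.
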